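# Strided Difference Bound Matrices over $k$ Primes: The Exponent $1-1/k$ Is Optimal for Monotone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strided Difference Bound Matrices (SDBMs) combine difference constraints with single-variable congruences. Pitchanathan, Cohen, Zinenko and Grosser decide a system with $n$ variables and $m$ inequalities in $O(nmD)$ time, where $D$ is the least common multiple of the strides. We study how far this bound can be lowered. When $D$ has $k$ distinct prime factors, or the strides form $k$ divisibility chains, we give an $O(n^3D^{1-1/k})$ algorithm. We prove unconditionally that, for every choice of $k$ primes, this exponent is optimal for monotone programs, a model that contains our algorithm and the inference rules of the domain. It is optimal for all algorithms, assuming that branching program satisfiability has no exponential speedup over exhaustive search. For unrestricted strides, randomized time near-linear in $mD$ suffices, and under the same assumption no smaller power of $mD$ does.

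## 1 Introduction and Motivation

Compilers and static analyzers reason about loop indices through restricted classes of integer constraints. Loop bounds and dependences often take the form $x-y\le c$, while tiling and vectorization contribute congruences $x\equiv r \pmod d$. Pitchanathan, Cohen, Zinenko and Grosser [1] combined the two into the SDBM domain, and found that it covers most of the affine sets built by several compilers.

They gave two satisfiability algorithms. The first takes $O(n^4)$ time when the strides $d$ are *harmonic*, meaning that they form a chain under divisibility. The second takes $O(nmD)$ time in general. They also showed that the problem is NP-hard. This leaves a wide gap. Adding one stride $3$ to a system of powers of two brings back the whole factor $D$, and NP-hardness does not say whether $\sqrt D$, or any other power of $D$, would suffice.

This paper determines that power for monotone programs when the primes involved are fixed. Let $\hat D$ be $D$ divided by its largest prime-power factor. We decide satisfiability in $O(n^3\hat D)$ time. For strides $3$, $32$, $96$ and $1024$, for instance, $D=3072$ but $\hat D=3$. If $D$ has $k$ distinct prime factors, then $\hat D\le D^{1-1/k}$. The exponent is $0$ for $k=1$, a harmonic case, and tends to $1$ as $k$ grows.

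Our main result is a matching lower bound that needs no complexity assumption. It applies to *monotone programs*: straight-line programs over the reals whose instructions are arbitrary nondecreasing binary operations and look-ups in sorted tables. Path closure, GCD-tightening, bound propagation and our $O(n^3\hat D)$ algorithm all consist of such instructions. For any $k\ge2$ primes and any $\varepsilon>0$, we construct systems of size $D^\varepsilon$, with powers of those primes as strides, that require $\Omega(D^{1-1/k})$ instructions. For powers of two and three, the exponent in this model is therefore exactly $1/2$. If only $k\ge3$ distinct strides are allowed, we place it between $1-2/k$ and $1-1/k$.

Finally, we turn to arbitrary algorithms, assuming that branching programs on $N$ variables have no $2^{(1-\eta)N}$-time satisfiability test. The exponent $1-1/k$ is then still optimal for $k$ primes. For unrestricted strides, the factor $n$ in $O(nmD)$ can be replaced by logarithms, and the same assumption rules out time $(mD)^{1-\varepsilon}$.

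## 2 SDBMs and Monotone Programs

We write $[n]=\{1,\dots,n\}$ and $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. The largest multiple of $d$ not exceeding $x$ is $\lfloor x\rfloor_d$. Running times count arithmetic operations and memory accesses on numbers of polynomial length.

**Definition 1.** A *simple SDBM* consists of constraints $x_i\in d_i\mathbb Z$ for $i\in[n]$, together with $m$ inequalities $x_j-x_i\le c_{ij}$. The positive integers $d_i$ are its *strides* and the integers $c_{ij}$ are its *bounds*. Its *shape* is the list of strides and the list of pairs $(i,j)$.

We set $D=\operatorname{lcm}(d_1,\dots,d_n)$. We write $\hat D$ for $D$ divided by the largest prime power dividing it, with $\hat D=1$ when $D=1$.

A general SDBM may also have nonzero remainders and bounds on single variables. Translating the variables and adding one variable of stride $D$ gives an equisatisfiable simple SDBM [1, Sect. 3]. Our algorithms therefore apply to general SDBMs, while our lower bounds hold already for simple ones.

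**Definition 2.** A *monotone program* for a shape is a sequence of *registers*, each a function from the vector of bounds to $\overline{\mathbb R}$. The first registers hold the bounds. Every later register $g$ is defined by one of two instructions.

1. *Operation.* $g=\psi(h,h')$, where $h,h'$ are earlier registers and $\psi$ is nondecreasing in both arguments.
2. *Look-up.* $g=T_h$, where $h$ is an earlier register and $(T_t)_{t\in\overline{\mathbb R}}$ is a table. Each entry $T_t$ is a nondecreasing function of one earlier register, and both the function and the register may depend on $t$. The table must be sorted: on every input, $T_t\le T_{t'}$ whenever $t\le t'$.

The *length* of the program is its number of instructions. It *decides* the shape if its last register is $1$ on satisfiable systems and $0$ on the others.

Without look-ups, these are the monotone real circuits of Pudlák [17] and of Haken and Cook [12]. The inference rules of [1] are
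$$c_{il}\gets\min(c_{il},\,c_{ij}+c_{jl}),\qquad c_{ij}\gets\lfloor c_{ij}\rfloor_{\gcd(d_i,d_j)},\qquad u_j\gets\min(u_j,\,\lfloor u_i+c_{ij}\rfloor_{d_j}),$$
where $u_i$ is an upper bound on $x_i$. Any fixed schedule of these rules is a monotone program. The model excludes subtraction of registers and data-dependent control flow.

A look-up can reach many registers at unit cost. On any one input, however, two of them explain its value.

**Lemma 3 (Locality Lemma).** Let $g$ be defined by an instruction and let $a$ be an input. There are earlier registers $h,h'$ such that, for every input $b$,
$$h(b)\ge h(a)\ \text{ and }\ h'(b)\ge h'(a)\quad\Longrightarrow\quad g(b)\ge g(a).$$
The same holds with all three inequalities reversed.

*Proof.* For an operation, take its two arguments. For a look-up $g=T_h$, put $t=h(a)$ and let $h'$ be the register on which $T_t$ depends. Then $g(b)=T_{h(b)}(b)\ge T_t(b)\ge T_t(a)=g(a)$. The reversed case is symmetric. ∎

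## 3 Satisfiability

### 3.1 Satisfiability in $O(n^3\hat D)$ time

We eliminate $x_1,x_2,\dots$ in turn. The constraints produced along the way are no longer difference bounds, but they are periodic. Until $x_i$ is eliminated, its value matters only modulo
$$L_i=\operatorname{lcm}(d_1,\dots,d_i),$$
and it has only $L_i/d_i$ possible residues. Let $W=\max_i L_i/d_i$.

An *$i$-staircase* is a nondecreasing map $f:d_i\mathbb Z\to\mathbb Z\cup\{\pm\infty\}$ with $f(s+L_i)=f(s)+L_i$. We store it by its $L_i/d_i$ values on $[0,L_i)$. We extend it to $\overline{\mathbb R}$ by $f(s)=f(\lfloor s\rfloor_{d_i})$ and $f(\pm\infty)=\pm\infty$.

Assume that parallel inequalities have been merged, and let $c_{il}=+\infty$ when a bound is absent. The algorithm is as follows, with $\max\varnothing=-\infty$.

> **Eliminate**
>
> 1. For all $i,l\in[n]$, set $F_{il}(s)\gets s+c_{il}$ on $d_i\mathbb Z$.
> 2. For $j=1,\dots,n$:
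>    - Let $V_j=\{t\in d_j\mathbb Z: t\le F_{jj}(t)\}$ and $\rho_j(s)=\max\{t\in V_j:t\le s\}$.
>    - For all $i,l>j$, set $F_{il}\gets\min(F_{il},\ F_{jl}\circ\rho_j\circ F_{ij})$.
> 3. Answer SAT iff $\rho_j(0)>-\infty$ for every $j$.

**Theorem 4.** Eliminate decides satisfiability in $O(n^3W)$ time. For each shape, it is a monotone program of length $O(n^3W)$.

*Proof.* We first show by induction that every $F_{il}$ is an $i$-staircase. This holds initially. In round $j$, the set $V_j$ is invariant under translation by $L_j$, so $\rho_j$ is a $j$-staircase. Both $\rho_j$ and $F_{jl}$ then commute with translation by $L_i$, because $L_j\mid L_i$. Hence the updated $F_{il}$ is an $i$-staircase. Periodicity also shows that $\rho_j(0)=-\infty$ iff $V_j=\varnothing$.

Let $S_j$ be the system
$$x_i\in d_i\mathbb Z,\qquad x_l\le F_{il}(x_i)\qquad(i,l\ge j)$$
at the start of round $j$. Thus $S_1$ is the input and $S_{n+1}$ has no constraints. If $V_j=\varnothing$, then $S_j$ is unsatisfiable. For correctness, it remains to show that $S_{j+1}$ describes the projection of $S_j$ whenever $V_1,\dots,V_j$ are nonempty. In that case no value stored so far is $-\infty$.

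A solution of $S_j$ has $x_j\in V_j$ and $x_j\le F_{ij}(x_i)$, so $x_j\le\rho_j(F_{ij}(x_i))$. Together with $x_l\le F_{jl}(x_j)$, this gives the new constraints.

Conversely, take a solution of $S_{j+1}$ and let $u=\min_{i>j}\rho_j(F_{ij}(x_i))$. If $u$ is finite, set $x_j=u$. This value lies in $V_j$ and respects all upper bounds on $x_j$. The new constraints for the minimizing index $i$ give $x_l\le F_{jl}(u)$ for all $l>j$. If $u=+\infty$, then $x_j$ has no upper bound. Any large enough element of $V_j$ then works, since $F_{jl}(t)\to+\infty$ as $t\to+\infty$.

We now count instructions. To tabulate $\rho_j$, let $e(t)=t$ if $F_{jj}(t)\ge t$, and $e(t)=-\infty$ otherwise, for $t\in d_j\mathbb Z\cap[0,L_j)$. This is a nondecreasing function of the register $F_{jj}(t)$. The recurrence
$$\rho_j(-d_j)=\max_t e(t)-L_j,\qquad \rho_j(t)=\max(\rho_j(t-d_j),\,e(t))$$
takes $O(W)$ operations.

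Evaluating a staircase is one look-up, because its values are sorted and each is a constant or a stored register plus a constant. Each of the at most $n^3W$ updates thus costs two look-ups and a minimum. The final test is monotone too. The largest finite $|F_{il}(s)-s|$ grows from $\Delta$ to at most $2\Delta+D$ in a round, so all numbers have polynomial length. ∎

**Corollary 5.** SDBM satisfiability can be decided in $O(n^3\hat D)$ time. It can be decided in $O(n^3D^{1-1/k})$ time if $D$ has at most $k$ distinct prime factors, or if the strides form a union of $k$ harmonic chains. The same bounds hold for the length of monotone programs.

*Proof.* Let $p^e$ be the largest prime power dividing $D$. Order the variables by increasing exponent of $p$ in their strides. Then $L_i/d_i$ divides $D$ and is coprime to $p$, so $W\le\hat D$. With at most $k$ prime factors, $p^e\ge D^{1/k}$.

For $k$ chains, order the variables by increasing stride. Then $L_i$ is the least common multiple of at most $k$ numbers, each at most $d_i$. Hence $L_i/d_i\le L_i^{1-1/k}\le D^{1-1/k}$. ∎

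### 3.2 Satisfiability in $\tilde O(mD)$ time

When $\hat D$ is close to $D$, it is better to unfold the system into ordinary difference constraints, following Conforti, Di Summa, Eisenbrand and Wolsey [8]. We then apply a near-linear shortest-path algorithm [5, 6].

Specifically, take a graph with $n'$ vertices, $m'$ edges and integer weights at least $-U$, where $U\ge2$. A Las Vegas algorithm detects a negative cycle in expected time $O((m'+n'\log\log n')\log^2n'\log(n'U))$ [6, Theorem 1].

**Proposition 6.** SDBM satisfiability can be decided in expected time $\tilde O((n+m)D)$, where $\tilde O$ hides factors polylogarithmic in $n$, $D$ and the absolute values of the bounds.

*Proof.* For each $i$, introduce integer unknowns $y_{i,0},\dots,y_{i,D-1}$. Extend the notation to all $r\in\mathbb Z$ by $y_{i,r+D}=y_{i,r}+1$. Require $y_{i,r-1}\le y_{i,r}$, with equality unless $d_i\mid r$.

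Such a sequence jumps once per period, so $y_{i,r}=\lfloor(x_i+r)/D\rfloor$ for a unique integer $x_i$. The jumps occur at $r\equiv-x_i\pmod D$, so the equalities say exactly that $d_i\mid x_i$.

Moreover, $x_j\le x_i+c_{ij}$ holds iff $y_{j,r}\le y_{i,r+c_{ij}}$ for all $r$. The forward direction is clear, and for the converse take $r=-x_j$. By periodicity it suffices to impose all these constraints for $0\le r<D$. We obtain $O((n+m)D)$ difference constraints, which are satisfiable iff their graph has no negative cycle. ∎

## 4 Lower Bounds

### 4.1 Reading digits with strides

Consider the system
$$x,x'\in9\mathbb Z,\qquad y\in8\mathbb Z,\qquad y\le x-4,\qquad x'\le y+16.$$
Given $x$, the largest possible $x'$ is $x$ if $x\bmod8<4$, and $x+9$ otherwise. The system reads one binary digit of $x$. Rounding to a multiple of $8$ discards that digit, but $x$ can be recovered because multiples of $9$ are further apart. In general, we use the largest prime power in $D$ for this spacing and read all the others. This is how $\hat D$ enters the lower bound.

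Fix a set $\mathcal S$ of strides. A set of integers is *available* if it has the form
$$\{y\in d\mathbb Z:\ |y-y'|\le\eta\text{ for some }y'\in d'\mathbb Z\},\qquad d,d'\in\mathcal S,\quad\eta\ge0.$$
Confining a variable to such a set costs one more variable and two inequalities. Both $d\mathbb Z$ and $\operatorname{lcm}(d,d')\mathbb Z$ are available.

**Definition 7.** A *code* over $\mathcal S$ consists of:

- an integer $M\ge1$ such that $M\mathbb Z$ is available;
- finite alphabets $\Sigma_1,\dots,\Sigma_\ell$, each with at least two letters;
- for each position $i$ and letter $\beta\in\Sigma_i$, integers $\lambda\le\mu$ and an available set $\Lambda$ that meets every block of $M$ consecutive integers.

A number $t\in M\mathbb Z$ *shows* $\beta$ at position $i$ if the corresponding $\Lambda$ meets $[t+\lambda,t+\mu]$. We require two properties.

- **(C1)** No $t\in M\mathbb Z$ shows two letters at one position.
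- **(C2)** Every word in $\Sigma_1\times\dots\times\Sigma_\ell$ is shown by some $t\in M\mathbb Z$.

The *capacity* of the code is $R=\prod_i|\Sigma_i|$, and its *alphabet size* is $B=\max_i|\Sigma_i|$.

**Lemma 8.** If $\hat D>1$, the prime powers dividing $D$ have a code of capacity $\hat D$ whose alphabet size is the largest prime factor of $\hat D$.

*Proof.* Let $M=D/\hat D$. For each prime power $p^{j+1}\mid\hat D$, create a position with alphabet $\{0,\dots,p-1\}$. For the letter $\beta$, take
$$\Lambda=p^{j+1}\mathbb Z,\qquad\lambda=1-(\beta+1)p^j,\qquad\mu=-\beta p^j.$$
The set $\Lambda$ is dense enough because $p^{j+1}\le M$. A number $t$ shows $\beta$ iff $\beta p^j\le t\bmod p^{j+1}<(\beta+1)p^j$, which gives (C1). These digits put words in bijection with residues modulo $\hat D$. Since $M$ is coprime to $\hat D$, its multiples take every residue, which gives (C2). ∎

A *network* over a code is a directed multigraph with distinct source and sink. Each edge carries either a test $w_i=\beta$ or a *switch* $e$ from a finite set $X$. Given a word $w$ and a setting $b\in\{0,1\}^X$, a test edge is *open* if its test holds, and a switch edge is open if $b_e=0$. The word $w$ is *blocked* if no path of open edges leads from the source to the sink.

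**Lemma 9 (Simulation Lemma).** For every network with $E\ge1$ edges, there are simple SDBMs $C(b)$ such that $C(b)$ is satisfiable iff some word is blocked under $b$. They share one shape, with strides in $\mathcal S$ and $O(BE)$ variables and inequalities. Each bound is a constant or has the form $Mb_e$.

*Proof.* Replace each test edge $w_i=\beta$ by a path of *guard* edges, one for each letter $\beta'\ne\beta$ of $\Sigma_i$. Such a guard is *open at $t$* if $t$ does not show $\beta'$ at position $i$.

Create a variable $x_u\in M\mathbb Z$ for every vertex $u$. For a guard $u\to u'$ whose letter has data $\Lambda,\lambda,\mu$, create a new variable $y$ with
$$y\in\Lambda,\qquad y\le x_u+\mu,\qquad x_{u'}\le y-\lambda+M.$$
For a switch edge $u\to u'$ labeled $e$, add $x_{u'}\le x_u+Mb_e$. Finally, add $x_{\rm source}\le x_{\rm sink}-1$.

Suppose the system has a solution, and let $t=x_{\rm source}$. We claim that $x_u\le t$ implies $x_{u'}\le t$ along every open switch edge and every guard open at $t$. For a switch this is immediate. For a guard, $y\le t+\mu$ and $\Lambda$ misses $[t+\lambda,t+\mu]$, so $y<t+\lambda$. Then $x_{u'}<t+M$, and the claim follows because $x_{u'}$ and $t$ are multiples of $M$.

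By (C1), there is a word $w$ such that $t$ shows no letter other than $w_i$ at any position $i$. Every test edge open under $w$ was replaced by guards that are all open at $t$. An open path for $w$ would therefore give $x_{\rm sink}\le t$, which is false. So $w$ is blocked.

Conversely, let $w$ be blocked, and use (C2) to choose $t$ showing $w$. By (C1), the guards replacing a test edge are all open at $t$ iff the test holds for $w$. Set $x_u=t$ if $u$ is reachable from the source along open edges, and $x_u=t+M$ otherwise. The sink is unreachable, so the last inequality holds.

Now consider an edge $u\to u'$.

- If $x_{u'}\le x_u$, a switch constraint holds. For a guard, pick $y\in\Lambda$ with $x_u+\mu-M<y\le x_u+\mu$. Then $y-\lambda+M>x_u\ge x_{u'}$.
- Otherwise $x_u=t$ and $x_{u'}=t+M$, so the edge is closed. For a switch, $b_e=1$ and the constraint holds. For a guard, there is a $y\in\Lambda\cap[t+\lambda,t+\mu]$, and it satisfies both inequalities. ∎

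### 4.2 Monotone programs need $\Omega(D^{1-1/k})$ instructions

We embed a function of Andreev [4]. Let $q$ be prime and $X=\mathbb F_q^2$, and view $b\in\{0,1\}^X$ as a subset of $X$. Put $A_{q,v}(b)=1$ iff $b$ contains the graph of a polynomial of degree less than $v$ over $\mathbb F_q$. For fixed $v$, trying all $q^v$ polynomials is nearly the best a monotone program can do.

**Lemma 10.** Let $v\ge2$ and $q\ge8v^2\ln q$. Suppose a monotone program computes $A_{q,v}$ from input registers that are each a nondecreasing function of one bit. Then its length is at least
$$\frac12\left(\frac{q}{4v^2\ln q}\right)^{v}.$$

Appendix A proves this by bottleneck counting, with Lemma 3 taking care of look-ups. To preserve the exponent, the embedding must use almost all of the capacity of the code.

**Lemma 11.** For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Suppose $\mathcal S$ has a code of capacity $R$ and alphabet size $B\le R^\delta$, and let $R^\varepsilon\le m\le R^{1/\varepsilon}$. Then some shape with strides in $\mathcal S$, at most $m$ variables and at most $m$ inequalities requires monotone programs of length at least $mR^{1-\varepsilon}$.

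*Proof.* Let $\theta=\varepsilon/10$ and $\delta\le\theta^2$. Since $2\le B\le R^\delta$, taking $\delta$ small lets us assume that $R$ is large in terms of $\varepsilon$. Choose a prime $q\in[R^\theta,2R^\theta]$, and identify each $\Sigma_i$ with $\{0,\dots,|\Sigma_i|-1\}$.

Group the positions greedily, closing a group once the product of its alphabet sizes reaches $q$. This gives $v_1$ groups with products in $[q,qB)$ and a leftover with product below $q$. Thus $q^{v_1}\le R\le q(qB)^{v_1}$. It follows that $v_1\le1/\theta$ and $B^{v_1}\le R^\theta\le q$, so
$$q^{v_1}\ge R/q^2.$$

Read each group of a word $w$ as a mixed-radix number modulo $q$, and use these numbers as the coefficients of a polynomial $f_w$. Every polynomial of degree less than $v_1$ arises. Also, for each $\xi\in\mathbb F_q$ there are constants $\kappa_{\xi,i}$ with $f_w(\xi)=\sum_i\kappa_{\xi,i}w_i$.

For a polynomial $f$, build a network $G(f)$ on the vertices $(\xi,i,\sigma)$, where $\xi,\sigma\in\mathbb F_q$ and $0\le i\le\ell$, and a sink.

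- For each $\beta\in\Sigma_i$, join $(\xi,i-1,\sigma)$ to $(\xi,i,\sigma+\kappa_{\xi,i}\beta)$ by the test $w_i=\beta$.
- Merge the $q$ vertices $(\xi,0,f(\xi))$ into the source.
- Join $(\xi,\ell,\sigma)$ to the sink by the switch $(\xi,\sigma)$.

Under $w$, the reachable vertices of the last layer are those with $\sigma=(f+f_w)(\xi)$. So $w$ is blocked iff $b$ contains the graph of $f+f_w$. In Lemma 9, this network costs $O(q^2\ell B^2)$ variables and inequalities. That is at most $q^3$, since $\ell\le\log_2R$ and $B\le R^{\theta^2}$.

Let $v_2$ be the largest integer with $q^{v_2+3}\le m$. It is nonnegative because $q^3\le R^\varepsilon$. Put $v=v_1+v_2$. Connect in series the $q^{v_2}$ networks $G(f)$ with $f$ in the span of $\xi^{v_1},\dots,\xi^{v-1}$. A word is blocked in the series iff it is blocked in one of its parts. Lemma 9 thus gives systems $C(b)$ of the required size that are satisfiable iff $A_{q,v}(b)=1$.

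We have $mR/q^6\le q^v\le mR\le R^{1+1/\varepsilon}$. Hence $v$ is at least $2$ and is bounded in terms of $\varepsilon$. For large $R$, Lemma 10 applies and gives length at least $q^{v-1}\ge mR/q^7\ge mR^{1-\varepsilon}$. ∎

These networks test every position, so every stride used by the code occurs in the shape. Combining Lemmas 8 and 11 gives our main theorem.

**Theorem 12.** For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Suppose $\hat D>1$ has no prime factor above $\hat D^\delta$, and let $\hat D^\varepsilon\le m\le\hat D^{1/\varepsilon}$. Then some shape with at most $m$ variables and at most $m$ inequalities, whose strides are prime powers with least common multiple $D$, requires monotone programs of length at least $m\hat D^{1-\varepsilon}$.

**Corollary 13.** Let $\varepsilon\in(0,1)$.

1. Fix any $k\ge2$ distinct primes. For infinitely many $D$, some shape with at most $D^\varepsilon$ variables and inequalities, whose strides are powers of these primes, requires monotone programs of length $\Omega(D^{1-1/k})$.
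2. Fix $\alpha>0$. For $D=\operatorname{lcm}(1,\dots,d)$ with $d$ large, some shape with at most $m=\lceil D^\alpha\rceil$ variables and inequalities, and with strides at most $d$, requires monotone programs of length at least $mD^{1-\varepsilon}$.

*Proof.* For the first part, let $P$ be large, and let $D$ be the product of the smallest powers of the $k$ primes that exceed $P$. Then $D=\Theta(P^k)$ and $\hat D=\Theta(P^{k-1})$. Apply Theorem 12 with $\varepsilon/2$ and $m=\lceil\hat D^{\varepsilon/2}\rceil$ to get length at least $\hat D$.

For the second part, $\hat D\ge D/d$ and $d=O(\log D)$. Apply Theorem 12 with a parameter smaller than $\varepsilon$, $\alpha$ and $1/(2\alpha)$. ∎

Since $\varepsilon$ is arbitrary, no polynomial factor in $n$ and $m$ allows a monotone program to lower the exponent of Corollary 5. This holds both for $k$ primes and for $k$ chains.

### 4.3 Few distinct strides

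Lemma 8 uses long chains of strides, whereas a program may contain only a few tile sizes. Two strides can imitate a long chain, because their multiples nearly coincide at many different scales.

**Lemma 14.** Fix $k\ge3$ and $r\ge1$. For infinitely many $D$, some set of $k$ strides with least common multiple $D$ has a code with $D^{1-2/k-o(1)}\le R\le D$ and $B\le R^{1/r}$.

The construction is in Appendix A.

**Theorem 15.** Fix $k\ge3$ and $\varepsilon\in(0,1)$. For infinitely many $D$, some shape with $k$ distinct strides and at most $D^\varepsilon$ variables and inequalities requires monotone programs of length at least $D^{1-2/k}$.

*Proof.* Take $\delta$ from Lemma 11 for the parameter $\varepsilon/3$, and use Lemma 14 with $r\ge1/\delta$. With $m=\lceil R^{2\varepsilon/3}\rceil$, the length is at least $R^{1+\varepsilon/3}$. This exceeds $D^{1-2/k}$ for large $D$. ∎

This bound does not match Corollary 5, which gives exponent $1-1/k$ for $k$ distinct strides.

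### 4.4 Arbitrary algorithms

A *branching program* is an acyclic graph with a start node, an accepting node and a rejecting node. Every node other than the last two queries a Boolean variable and has one successor for each answer. The program is satisfiable if some assignment leads from the start to the accepting node.

**Hypothesis 16.** There is no $\eta>0$ for which a randomized algorithm decides satisfiability of branching programs with $N$ variables and $s$ nodes in time $2^{(1-\eta)N}s^{O(1)}$.

Assumptions of this kind were proposed by Abboud, Hansen, Vassilevska Williams and Williams [2]. A refutation would give the same speedup for arbitrary formulas over AND, OR and NOT. We avoid the Strong Exponential Time Hypothesis, since subexponential algorithms for 3-SAT were announced in 2026 [7, 16]. Those results concern clauses of bounded width, and we know of no algorithm refuting Hypothesis 16.

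**Theorem 17.** Assume Hypothesis 16 and let $\varepsilon>0$.

1. For any fixed $k\ge2$ distinct primes, no algorithm decides all SDBMs $C$ whose strides are powers of these primes in time $|C|^{O(1)}D^{1-1/k-\varepsilon}$, where $|C|$ is the input length.
2. For any rational $\alpha>0$, no algorithm decides all SDBMs with $n\le m=\lceil D^\alpha\rceil$ and bounds in $[-2D,2D]$ in time $O((mD)^{1-\varepsilon})$.

*Proof.* We use the two families of $D$ from Corollary 13, with the code of Lemma 8. In both, $R=\hat D$ and $B=O(\log R)$.

Let $\tau=\lceil\sqrt{\log_2R}\rceil$. Group the positions greedily into groups with products in $[2^\tau,2^\tau B)$, ignoring a leftover with product below $2^\tau$. The value of a group modulo $2^\tau$ supplies $\tau$ bits. Words thus encode all assignments to $N_1=(1-o(1))\log_2R$ bits. Each bit can be read by a decision tree with $R^{o(1)}$ test edges.

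Take a branching program with $N$ variables and $s$ nodes. Let the word supply up to $N_1$ variables, and fix the other $N_2=\max(0,N-N_1)$. Replace each query node by a decision tree that moves to the correct successor. Make the start node the source and the rejecting node the sink. A word is then blocked iff the program accepts.

Connect the networks for all $2^{N_2}$ fixings in series. Lemma 9 gives an SDBM of size $s2^{N_2}R^{o(1)}$, with bounds in $[-2D,2D]$, that is satisfiable iff the program is. It can be built in time near-linear in its size. Adding unconstrained variables, if needed, makes the least common multiple exactly $D$.

For the first part, take the smallest $D$ in the family with $N_1\ge N$. Then $N_2=0$ and $D^{1-1/k}=2^{(1+o(1))N}$. The supposed algorithm would decide the program in time $2^{(1-\varepsilon+o(1))N}s^{O(1)}$.

For the second part, choose $\alpha'\in(0,\alpha)$ with
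$$1+\alpha'>\max\{\alpha,\ (1+\alpha)(1-\varepsilon)\}.$$
Take the smallest $D=\operatorname{lcm}(1,\dots,d)$ with $D^{1+\alpha'}\ge2^N$. Then $D^{1+\alpha'}=2^{(1+o(1))N}$, and the SDBM has size $sD^{\alpha'+o(1)}$.

If $s>D^{(\alpha-\alpha')/2}$, exhaustive search takes time $s^{O(1)}$. Otherwise, pad the SDBM with redundant inequalities until $m=\lceil D^\alpha\rceil$. Building and solving it takes time $D^{\alpha+o(1)}+O(D^{(1+\alpha)(1-\varepsilon)})$. By the choice of $\alpha'$, this is $O(2^{(1-\eta)N})$ for some $\eta>0$. ∎

## 5 Operations for Abstract Interpretation

The same exponent governs comparisons of two SDBMs $C$ and $C'$. Here $D$ is the least common multiple of the strides of both systems.

**Inclusion.** We have $C\subseteq C'$ iff no solution of $C$ violates a constraint of $C'$. The negation of an inequality is again an inequality. The negation of $x_i\equiv r\pmod d$ is $1\le x_i-y\le d-1$, for a new variable $y\equiv r\pmod d$. Inclusion therefore takes $O(n+m)$ satisfiability checks, or $O((n+m)n^3\hat D)$ time.

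**Equality.** Two inclusion checks suffice. In comparison, the equality test of [1] makes $2nD$ satisfiability checks, so its time bound is quadratic in $D$. Comparing with an empty system decides satisfiability. Under Hypothesis 16, the exponent $1-1/k$ for $k$ primes is thus optimal for inclusion and equality as well.

## 6 Related Work

The closest work is [1], whose NP-hardness proof builds on Lagarias [15]. Its general algorithm belongs to the bound-propagation methods for monotone two-variable inequalities studied by Hochbaum and Naor [13]. Deppert, Jansen and Klein [11] consider what amounts to a star-shaped SDBM, proving NP-hardness in general and tractability for harmonic strides. Deppert and Jansen [10] solve the related mixing set problem in time linear in the least common multiple. We know of no earlier work that determines the exponent of $D$, or that proves unconditional lower bounds for SDBMs.

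Eliminate is directional path consistency [9] with staircases in place of numbers. Its gain comes from indexing each row modulo $L_i$ and from the elimination order. Proposition 6 is a direct combination of [8] with [5, 6].

Encoding assignments by Chinese remaindering goes back to Stockmeyer and Meyer [19]. Section 4.1 adds a way to read every digit of a prime power with difference constraints alone, at the cost of a single unread factor of $D$. Monotone lower bounds for $A_{q,v}$ are due to Andreev [4] and Alon and Boppana [3], and Jukna [14] treats real gates. Our proof of Lemma 10 uses the fences of Haken and Cook [12], arranged much as in [14] and Sokolov [18]. Its only new ingredient is the observation that sorted look-ups obey Lemma 3.

## 7 Conclusion

We showed that SDBMs over $k$ primes can be decided in $O(n^3D^{1-1/k})$ time. The exponent is optimal for monotone programs unconditionally, and for all algorithms under Hypothesis 16. For unrestricted strides, expected time near-linear in $mD$ suffices, and under the same hypothesis no smaller power of $mD$ does.

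Three gaps remain. The polynomial factor in front of $\hat D$ lies between roughly $m$ and $n^3$. Theorem 12 does not cover $\hat D$ with a very large prime factor. For $k\ge3$ distinct strides, we have only placed the monotone exponent between $1-2/k$ and $1-1/k$.

## A Deferred Proofs

**Proof of Lemma 10.** Let $\gamma=2v\ln q/q$, so that $1/q\le\gamma\le1/(4v)$. Let $\pi$ be the distribution on subsets of $X$ that omits each point independently with probability $\gamma$.

We maintain a set $Y$ of accepted inputs and a set $Z$ of rejected inputs. Initially, $Y$ consists of the $q^v$ graphs of polynomials of degree less than $v$, and $Z$ consists of all rejected inputs. A union bound gives
$$\pi(Z)\ge1-q^v(1-\gamma)^q\ge1-q^{-v}\ge3/4.$$

Fix a register $g$.

- A *fence* for $a\in Y$ is a set $I\subseteq a$ such that no $b\in Z$ with $g(b)<g(a)$ contains $I$.
- A *fence* for $b\in Z$ is a set $J$ disjoint from $b$ such that every $a\in Y$ with $g(a)>g(b)$ meets $J$.

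Fences remain fences when $Y$ and $Z$ shrink. We process the registers in order and delete inputs, so that every surviving input has a fence of size less than $v$ at every processed register. For an input register depending on the bit $e$, either $\{e\}$ or $\varnothing$ is a fence, so nothing is deleted.

Now let $g$ be defined by an instruction. For a surviving input, take the union of its fences at the two registers given by Lemma 3. This is a fence at $g$ of size less than $2v$. Let $Y'\subseteq Y$ and $Z'\subseteq Z$ be the inputs that have no fence at $g$ of size less than $v$. We bound both sets and then delete them.

Suppose $|I|<v$ and some member of $Y'$ contains $I$. For every $a\in Y'$ containing $I$, the set $I$ is not a fence, so some $b\in Z$ containing $I$ has $g(b)<g(a)$. Let $b_I$ minimize $g$ among the members of $Z$ that contain $I$. Then $g(b_I)<g(a)$ for all these $a$ simultaneously. They therefore all meet the fence of $b_I$, which has fewer than $2v$ points and is disjoint from $I$.

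Start from $I=\varnothing$ and branch $v$ times on such a point. We obtain at most $(2v)^v$ sets of size $v$, and every member of $Y'$ contains one of them. At most one of our graphs passes through $v$ given points. Hence $|Y'|\le(2v)^v$.

Symmetrically, suppose $|J|<v$ and some member of $Z'$ is disjoint from $J$. Since $J$ is not a fence for it, some member of $Y$ is disjoint from $J$. Let $a_J$ maximize $g$ among these members. Every $b\in Z'$ disjoint from $J$ has $g(b)<g(a_J)$, and so omits a point of the fence of $a_J$. That fence has fewer than $2v$ points and is disjoint from $J$. Branching again, every member of $Z'$ is disjoint from one of at most $(2v)^v$ sets of size $v$. Hence $\pi(Z')\le(2v\gamma)^v$.

Let the program have length $T$. If $Y$ is empty at the end, then $T\ge(q/(2v))^v\ge(2v\gamma)^{-v}$. Otherwise, take a surviving $a\in Y$ and its fence $I$ at the last register. Every surviving $b\in Z$ has output $0$ while $a$ has output $1$, so $b$ omits a point of $I$. Thus $\pi(Z)\le v\gamma\le1/4$ at the end, and $T(2v\gamma)^v\ge1/2$. In both cases $T\ge\frac12(2v\gamma)^{-v}$, as claimed. ∎

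**Proof of Lemma 14.** Let $P$ be a large integer, and put $K=\ln^2P$ and $Q=P^{1/r}$. Choose primes $P<p_1<\dots<p_{k-1}\le2P$. Given an integer $a\in[1,P]$, let $\|z\|_p$ be the distance from $az$ to $p\mathbb Z$. This function is even, subadditive and $p$-periodic.

*The strides.* We choose $a$ so that, for each $p\in\{p_1,\dots,p_{k-2}\}$,
$$|z|\cdot\|z\|_p\ge p/K\qquad\text{whenever }0<|z|<p.\tag{1}$$
A violation gives a pair $(z,e)$ with $az\equiv e\pmod p$, $0<z<p$ and $0<|e|<p/(Kz)$. The pair determines $a$, and there are at most $2p(1+\ln p)/K=o(P)$ pairs. So a suitable $a$ exists. Take
$$\mathcal S=\{a,p_1,\dots,p_{k-1}\},\qquad M=ap_{k-1}.$$
Then $M\mathbb Z$ is available, and $P^{k-1}\le D\le(2P)^k$.

*The alphabets.* There is a position $(p,j)$ for each $p\in\{p_1,\dots,p_{k-2}\}$ and $j\in[r]$. Fix $p$, and for $0\le j\le r$ put
$$H_j=\frac{Q^j}{16K},\qquad\eta_j=\frac p{Q^j},\qquad\text{so that}\quad H_j\eta_j=\frac p{16K}.$$
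Cover $[0,p)$ by at most $2Q^{j-1}$ intervals of length $\eta_{j-1}$. One of them contains $az\bmod p$ for at least $B=\lceil Q/(32K)\rceil$ integers $z\in[0,H_j]$. Take $B$ of these integers and subtract the smallest from each. This gives $B$ integers $\beta$ with
$$0\le\beta\le H_j,\qquad\|\beta\|_p\le\eta_{j-1}.$$
They form the alphabet at $(p,j)$. The capacity is $R=B^{r(k-2)}=P^{k-2-o(1)}$, so $R$ and $B$ satisfy the stated bounds.

*The tests.* Let $t=az\in M\mathbb Z$ show $\beta$ at $(p,j)$ iff some integer $z'$ satisfies
$$\|z'\|_p\le2\eta_j,\qquad0\le z-\beta-z'\le2H_{j-1}.$$
This has the form required by Definition 7, with
$$\Lambda=\{az':\|z'\|_p\le2\eta_j\},\qquad\mu=-a\beta,\qquad\lambda=\mu-a\lfloor2H_{j-1}\rfloor.$$
The set $\Lambda$ is available. It is dense enough because it contains $ap\mathbb Z$ and $ap\le M$.

*Property (C1).* Suppose $t$ shows both $\beta$ and $\beta'$, with witnesses $z'$ and $z''$. Since $Q\ge2$, we have $|z'-z''|\le H_j+2H_{j-1}\le2H_j<p$. Also $\|z'-z''\|_p\le4\eta_j$. The product is at most $p/(2K)$, so (1) forces $z'=z''$. Then $|\beta-\beta'|\le2H_{j-1}$ and $\|\beta-\beta'\|_p\le2\eta_{j-1}$, so (1) forces $\beta=\beta'$.

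*Property (C2).* Given a word $(\beta_{p,j})$, the Chinese remainder theorem provides $z$ with $p_{k-1}\mid z$ and $z\equiv\sum_j\beta_{p,j}\pmod p$ for each of the other primes $p$. Then $t=az\in M\mathbb Z$. At position $(p,j)$, take $z'=z-\sum_{i\le j}\beta_{p,i}$. We have
$$\|z'\|_p\le\sum_{i>j}\eta_{i-1}\le2\eta_j,\qquad0\le z-\beta_{p,j}-z'=\sum_{i<j}\beta_{p,i}\le2H_{j-1}.$$
So $t$ shows the word. ∎

## References

1. Pitchanathan, A., Cohen, A., Zinenko, O., Grosser, T.: Strided difference bound matrices. CAV (2024). arXiv:2405.11244
2. Abboud, A., Hansen, T.D., Vassilevska Williams, V., Williams, R.: Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. STOC (2016). arXiv:1511.06022
3. Alon, N., Boppana, R.B.: The monotone circuit complexity of Boolean functions. Combinatorica 7 (1987)
4. Andreev, A.E.: On a method for obtaining lower bounds for the complexity of individual monotone functions. Soviet Math. Dokl. 31 (1985)
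5. Bernstein, A., Nanongkai, D., Wulff-Nilsen, C.: Negative-weight single-source shortest paths in near-linear time. FOCS (2022)
6. Bringmann, K., Cassis, A., Fischer, N.: Negative-weight single-source shortest paths in near-linear time: now faster! FOCS (2023). arXiv:2304.05279
7. Claude (Anthropic): A $2^{o(n)}$ time algorithm for 3-SAT. Preprint (October 2026)
8. Conforti, M., Di Summa, M., Eisenbrand, F., Wolsey, L.A.: Network formulations of mixed-integer programs. Math. Oper. Res. 34 (2009)
9. Dechter, R., Meiri, I., Pearl, J.: Temporal constraint networks. Artif. Intell. 49 (1991)
10. Deppert, M.A., Jansen, K.: The power of duality: response time analysis meets integer programming. arXiv:2210.02361 (2022)
11. Deppert, M.A., Jansen, K., Klein, K.-M.: Fuzzy simultaneous congruences. arXiv:2002.07746 (2020)
12. Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. J. Comput. Syst. Sci. 58 (1999)
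13. Hochbaum, D.S., Naor, J.: Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM J. Comput. 23 (1994)
14. Jukna, S.: Combinatorics of monotone computations. Combinatorica 19 (1999)
15. Lagarias, J.C.: The computational complexity of simultaneous Diophantine approximation problems. SIAM J. Comput. 14 (1985)
16. OpenAI: The exponential time hypothesis is false. Preprint (October 2026)
17. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Log. 62 (1997)
18. Sokolov, D.: Random $(\log n)$-CNF are hard for cutting planes (again). STOC (2024)
19. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. STOC (1973)
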